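# The Price of Memory: Combinatorial Semi-Bandits with Arbitrary Loss Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent regret bounds for semi-bandits rest on simple forecasts of a base-arm's loss, such as its mean or its last value. We study an arbitrary forecaster that reads each base-arm's own losses at a set $\Lambda$ of lags, and that therefore cannot be evaluated for most base-arms. We show that every such forecaster can be exploited, with no assumption of linearity, continuity or stability, and we determine the price. If the total squared forecast error is $\mathcal E$, the leading term of the minimax regret over matroids on $d$ base-arms is $\tilde\Theta(\sqrt{\chi d\mathcal E})$. Here $\chi$ is, within a factor of two, the fractional chromatic number of the graph joining rounds whose distance lies in $\Lambda$. For $d$-armed bandits and $p$ consecutive lags, the entire minimax regret is $\tilde\Theta(\min\{\sqrt{dT},\sqrt{pd\mathcal E}+p^2d\})$. Our algorithm does not know $\mathcal E$, extends to every action set at a polynomial cost in the dimension, and has logarithmic regret in the stochastic regime.

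## 1 INTRODUCTION

In a combinatorial semi-bandit, a learner repeatedly picks an action $a(t)$ from a set $\mathcal A\subset\{0,1\}^d$ whose members contain at most $m$ base-arms. It pays $\langle\ell(t),a(t)\rangle$ for a loss vector $\ell(t)\in[0,1]^d$ and sees only the losses of the base-arms it picked. Its regret is

$$R_T=\max_{a\in\mathcal A}\mathbb E\Big[\sum_{t=1}^T\langle\ell(t),a(t)-a\rangle\Big].$$

The worst-case rate is $\Theta(\sqrt{mdT})$ (Audibert et al., 2014), and much work aims to do better when losses are predictable. Tsuchiya et al. (2023) feed one of two predictions, a running mean or a moving average, to Optimistic Follow-the-Regularized-Leader (OFTRL). They obtain variance-dependent logarithmic regret for i.i.d. losses. For adversarial losses, their bounds include ones in terms of the total squared deviation from the mean, $Q_2$, and the path length $V_1=\mathbb E\sum_t\|\ell(t+1)-\ell(t)\|_1$.

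These predictions capture little of what makes losses predictable. Road congestion, one of their motivating examples, has trends, daily and weekly cycles, and nonlinear dynamics. With full information, any forecaster $M(t)$ of $\ell(t)$ gives regret proportional to the square root of its total squared error (Rakhlin and Sridharan, 2013). With bandit feedback, most inputs of the forecaster are never seen. Rakhlin and Sridharan proposed estimating $M(t)$ and asked for which forecasters this is possible. For a chaotic forecaster it is not, since a short gap in the observations erases all knowledge of a base-arm. We ask whether the regret bound can survive anyway, and at what cost.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\Lambda$, $p$ | Set of lags read by the forecaster, $p=\max\Lambda$ |
| $k$ | Largest size of a subset of $[p]$ with no difference in $\Lambda$ |
| $\chi$ | $p/k$ |
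| $\mathcal E$ | $\mathbb E\sum_t\max_{a\in\mathcal A}\sum_ia_i(\ell_i(t)-M_i(t))^2$ |
| $w$ | $1$ if $\mathcal A$ is the set of bases of a matroid, $dm$ otherwise |

**Contribution of This Study** Let $M_i(t)$ be any function of $(\ell_i(t-\lambda))_{\lambda\in\Lambda}$, and let the environment be oblivious. We show that the bound survives and that its cost is governed by $\chi$.

**Theorem 1 (Informal).** Without knowing $\mathcal E$, one algorithm achieves

$$R_T=\tilde O\Big(\min\Big\{\sqrt{mdT},\ \sqrt{\chi wd\,\mathcal E}+\chi p\,wmd\Big\}\Big).$$

In the stochastic regime with gap $\delta$ and mean squared forecast error $\sigma^2$, it achieves $R_T=O(\chi wd(\sigma^2/\delta+pm)\log T)$.

**Theorem 2 (Informal).** For every $\Lambda$ there is a forecaster such that, on a partition matroid, every algorithm has worst-case regret

$$\tilde\Omega\Big(\min\Big\{\sqrt{mdT},\ \sqrt{\chi d\,\mathcal E}+\chi^2d\Big\}\Big).$$

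The price of memory thus depends on the arithmetic of the lags. Reading the last $p$ losses costs a factor $\sqrt p$ in the leading term. Reading any number of odd lags costs only a constant, and so does reading the lags $\{1,24,168\}$. We also show that a single read across base-arms can make an almost exact forecaster useless (Proposition 1). Table 2 compares the leading terms.

**Table 2: Leading terms of regret bounds, without logarithms**

| Reference | Forecaster | Action set | Regret |
|---|---|---|---|
| Bubeck et al. (2019) | Last value | $m=1$ | $(d\sum_t\Vert\ell(t)-\ell(t-1)\Vert_\infty)^{1/2}$ |
| Ito (2021); Tsuchiya et al. (2023) | Mean, last value | Any | $\sqrt{d\min\{Q_2,V_1\}}$ |
| **Theorem 1** | Any with lags $\Lambda$ | Matroid | $\sqrt{\chi d\mathcal E}$ |
| **Theorem 1** | Any with lags $\Lambda$ | Any | $d\sqrt{\chi m\mathcal E}$ |
| **Theorem 2** (lower bound) | Worst with lags $\Lambda$ | Partition matroid | $\sqrt{\chi d\mathcal E}$ |

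## 2 RELATED WORK

Variation bounds under bandit feedback go back to Hazan and Kale (2011). Wei and Luo (2018) proved path-length bounds for semi-bandits, and Ito (2021) and Tsuchiya et al. (2023) combined such bounds with logarithmic stochastic regret. Zhang (2026) treats the squared path length in multi-armed bandits, which is the case $m=1$, $M(t)=\ell(t-1)$ of our problem.

The closest algorithmic idea is due to Bubeck et al. (2019). They use the last observed loss as a hint for all arms and cancel the resulting variance by favoring the last arm played. Our probing rules extend that cancellation. A similar gain appears when the learner may query losses before playing (Bhaskara et al., 2023a,b), although our learner has no such queries. We also use self-concordant barriers (Abernethy et al., 2008), truncated log-concave sampling (Ito et al., 2020), aggregation of forecasters (Rakhlin and Sridharan, 2013), and the self-bounding technique (Zimmert and Seldin, 2021).

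Our lower bound hides the gap behind a shock common to all arms, as do Dekel et al. (2014) and Gerchinovitz and Lattimore (2016). Sets of integers that avoid prescribed differences were studied by Cantor and Gordon (1973). Their maximal density is the reciprocal of the fractional chromatic number of the corresponding distance graph (Chang et al., 1999).

## 3 PRELIMINARIES

We identify actions with subsets of $[d]$ and assume $T\ge3$. Coordinates that are constant on $\mathcal A$ do not affect the regret, so we delete them.

### 3.1 Forecasters

Fix a finite nonempty set $\Lambda$ of positive integers, and put $\ell(t)=0$ for $t\le0$. A *forecaster* $f$ is a family of known measurable functions that produce

$$M^f_i(t)=f_{i,t}\big((\ell_i(t-\lambda))_{\lambda\in\Lambda}\big)\in[0,1].$$

Write $e^f(t)=\ell(t)-M^f(t)$ and $\mathcal E_f=\mathbb E\sum_t\max_{a\in\mathcal A}\sum_ia_ie^f_i(t)^2$. The learner is given a finite class $\mathcal F$ of forecasters.

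A set of integers is *$\Lambda$-free* if no two of its elements differ by a member of $\Lambda$. Let $S_0$ be a largest $\Lambda$-free subset of $[p]$, and put $k=|S_0|$ and $\chi=p/k$.

No $\Lambda$-free set has density above $k/p$, and $S_0+2p\mathbb Z$ is $\Lambda$-free. Hence the fractional chromatic number of the distance graph lies in $[\chi,2\chi]$. A greedy choice shows $\chi\le|\Lambda|$. We have $\chi=p$ for $\Lambda=[p]$, and $\chi\le2$ if all lags are odd.

### 3.2 Considered Regimes

In the *adversarial regime*, the loss sequence is arbitrary and may be random, but it is independent of the learner's randomization.

The *stochastic regime with corruptions* adds the following assumption. Let $\mathbb E_t$ denote expectation given $\ell(1),\dots,\ell(t-1)$. There are $a^*\in\mathcal A$, $f\in\mathcal F$, $\delta>0$, $\sigma\ge0$ and predictable $C_t\ge0$ such that, for all $a$, $i$ and $t$,

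$$\mathbb E_t\langle\ell(t),a-a^*\rangle\ge\delta\|a-a^*\|_1-mC_t,\qquad \mathbb E_t[e_i^f(t)^2]\le\sigma^2+C_t.\tag{1}$$

The corruption level is $C=\mathbb E\sum_tC_t$. For i.i.d. losses with minimum gap $\Delta$, one can take $\delta=\Delta/2$ on matroids and $\delta=\Delta/(2m)$ in general. When all actions have the same size, (1) also allows an arbitrary common trend. Only its unforecast part enters $\sigma^2$.

### 3.3 Optimistic Follow-the-Regularized-Leader

Let $\mathcal X=\mathrm{conv}(\mathcal A)$ have relative interior $\mathcal X^\circ$ and direction space $\mathcal V$. To *round* $x\in\mathcal X$ is to draw an action with mean $x$.

Let $\Phi_0$ be the entropic barrier of $\mathcal X$ (Bubeck and Eldan, 2015), which is a $d$-self-concordant barrier (Chewi, 2023). Each $r\in\mathcal X^\circ$ is the mean of a density on $\mathcal X$ proportional to $e^{\langle\theta,x\rangle}$, whose covariance on $\mathcal V$ is $\Sigma_r=(\nabla^2\Phi_0(r))^{-1}$. Our regularizer is

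$$\Phi(x)=\Phi_0(x)-\sum_{i=1}^d\log\big(x_i(1-x_i)\big),$$

shifted so that its minimum is $0$. It is a self-concordant barrier with parameter $\nu=3d$. Define

$$X(g)=\arg\min_x\{\langle g,x\rangle+\Phi(x)\},\qquad\|v\|_r^2=v^\top\nabla^2\Phi(r)v,\qquad\|g\|_r^*=\max_{v\in\mathcal V,\,\|v\|_r\le1}\langle g,v\rangle.$$

With cumulative loss estimate $L$, hint $h$ and weight $\beta$, OFTRL selects $X((L+h)/\beta)$. We use three standard facts (Nesterov and Nemirovskii, 1994).

- **(F1)** If $y\in r+\mathcal V$ and $\|y-r\|_r=\epsilon<1$, then $y\in\mathcal X^\circ$ and $(1-\epsilon)\|\cdot\|_r\le\|\cdot\|_y\le(1-\epsilon)^{-1}\|\cdot\|_r$.
- **(F2)** $\|\nabla\Phi(r)\|_r^*\le\sqrt\nu$.
- **(F3)** $\Phi\big((1-1/T)a+X(0)/T\big)\le\nu\log T$ for all $a\in\mathcal X$.

## 4 PROPOSED ALGORITHM

The algorithm repeats a random action, the *anchor*, until the forecasts of its base-arms can be computed. It departs from the anchor only in selected rounds, called *probes*.

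### 4.1 Probing Rules

For each $r\in\mathcal X^\circ$ we specify a distribution $P_r$ on $\mathcal A$ with mean $r$, a hint $h$, an estimation rule and an exploitation rule. Before playing, the rules know only the anchor $A\sim P_r$ and the forecasts $(M_i)_{i\in A}$. Below, $A'\sim P_r$ is a fresh independent draw.

**Matroids** Let $P_r$ be any distribution with mean $r$. By Brualdi (1969), each pair of bases has a bijection $\pi:A'\setminus A\to A\setminus A'$ such that every $A-\pi(j)+j$ is a base. Fix one for each pair.

- *Hint.* Set $h_j=M_j$ for $j\in A$, and $h_j=\mathbb E[M_{\pi(j)}\mid A,\ j\in A']$ for $j\notin A$.
- *Estimation.* Play $A'$ and output $g_j=A'_j(\ell_j-h_j)/r_j$.
- *Exploitation.* For each $j\in A'\setminus A$, play $A-\pi(j)+j$ with probability $M_{\pi(j)}/m$. With the remaining probability, play $A$.

Set $\kappa=25$ and $\gamma=20m$.

**General action sets** Draw $Z$ from the exponential density with mean $r$ and round it to $A'$. This defines $P_r$. Let $c_4$ be an absolute constant such that $\mathbb E\xi^4\le c_4$ for every real log-concave $\xi$ with mean $0$ and variance $1$ (Lovász and Vempala, 2007). Working in $\mathcal V$, put

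$$\xi=\Sigma_r^{-1/2}(Z-r),\qquad\xi'=\xi\,\mathbf 1\{\|\xi\|^2\le4c_4d\},\qquad\varphi(Z)=\Sigma_r^{-1/2}\big(\mathbb E[\xi'\xi^\top]\big)^{-1}(\xi'-\mathbb E\xi').$$

- *Hint.* Set $h=0$.
- *Estimation.* With probability $1/2$, play $A'$ and set $Y=\sum_{j\in A'\setminus A}\ell_j-\sum_{i\in A\setminus A'}M_i$. Otherwise, play $A$ and set $Y=\sum_{i\in A\setminus A'}(M_i-\ell_i)$. Output $g=2Y\varphi(Z)$.
- *Exploitation.* Play $A'$ with probability $\langle A,M\rangle/m$, and play $A$ otherwise.

Set $J=256c_4d$, $\kappa=6Jm$ and $\gamma=4Jm$. In both cases, $\kappa=O(w)$ and $\gamma\le\kappa m$.

### 4.2 Schedule and Updates

Split $[T]$ into segments $I_b=\{(b-1)p+1,\dots,bp\}\cap[T]$. Draw independent fair bits $\omega_0,\omega_1,\dots$ and independent shifts $U_b$ uniform on $\{-p+1,\dots,p\}$. There is an anchor $A_b$ for each $b$. The *default action* in segment $b$ is $A_b$ if $\omega_b=1$, and $A_{b+1}$ if $\omega_b=0$. The probes of segment $b$ are

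$$\mathcal S_b=\begin{cases}I_b\cap\big((b-1)p+U_b+S_0\big)&\text{if }(\omega_{b-1},\omega_b)=(0,1),\\ \emptyset&\text{otherwise.}\end{cases}$$

Each round is a probe with probability $\rho=k/(8p)=1/(8\chi)$.

Suppose $t\in\mathcal S_b$. Then segments $b-1$ and $b$ both have default $A_b$, the set $\mathcal S_{b-1}$ is empty, and $\mathcal S_b$ is $\Lambda$-free. So $A_b$ was played in every round $t-\lambda\ge1$ with $\lambda\in\Lambda$, and $M_i^f(t)$ is available for all $i\in A_b$ and $f\in\mathcal F$.

Let $L_b$ be the sum of the estimators $\widehat\ell(t)$ from segments $1,\dots,b$, with empty sums equal to zero. Put $\beta_0=2^{13}\kappa mp$, $\bar\beta=\sqrt{mdT}/(\chi\nu\log T)$, and

$$\beta_b=\Big(\beta_0^2+\frac{\kappa}{\nu\log T}\sum_{b'<b}n_{b'}\Big)^{1/2},\qquad r_b=X\Big(\frac{L_{b-3}}{\beta_{b-2}}\Big),\qquad z_b=\frac{r_b+r_{b+1}}2.\tag{2}$$

The anchor $A_b$ is drawn from $P_{r_b}$ with fresh randomness. Segment $b$ uses the forecast $M(t)=\sum_f\mu_b(f)M^f(t)$, where $\mu_b(f)\propto\exp(-\sum_{b'<b}n^f_{b'}/(2km))$. The observed error is

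$$n_b=\sum_{t\in\mathcal S_b\text{ in mode stay}}\ \sum_{i\in A_b}(1-r_{b,i})\big(\ell_i(t)-M_i(t)\big)^2\le km,\tag{3}$$

and $n_b^f$ is the same sum with $M^f$ in place of $M$.

**Algorithm 1.** For $b=1,2,\dots$:

1. If $\beta_{b-1}>\bar\beta$, hand all remaining rounds to an algorithm with regret $O(\sqrt{mdT})$ (Audibert et al., 2014; Zimmert et al., 2019).
2. In each round of $I_b\setminus\mathcal S_b$, play the default action.
3. In each round $t\in\mathcal S_b$, apply the rules with $(r,A,M)=(r_b,A_b,M(t))$. Compute $h(t)$ and $x(t)=X\big((L(t^-)+h(t))/\beta_b\big)$, where $L(t^-)$ sums the estimators of all earlier probes. Pick one of four modes uniformly at random.
   - *Stay:* play $A_b$.
   - *Estimate:* run the estimation rule and obtain $g(t)$.
   - *Exploit:* with probability $\theta_b=64\gamma/(\rho\beta_b)\le1$, run the exploitation rule. Otherwise play $A_b$.
   - *Steer:* play a rounding of $r_b+(4/\rho)(x(t)-z_b)$.

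   Set $\widehat\ell(t)=h(t)+4g(t)$ in mode estimate, and $\widehat\ell(t)=h(t)$ otherwise.

Lemma 3 shows that the point used for steering lies in $\mathcal X$.

## 5 REGRET ANALYSIS

### 5.1 Regret Bounds

All constants hidden by $O(\cdot)$ are absolute. Let $\mathcal R_0=\chi p\,wmd\log(T|\mathcal F|)$.

**Theorem 3 (Formal version of Theorem 1).** In the adversarial regime, Algorithm 1 satisfies

$$R_T=O\Big(\min\Big\{\sqrt{mdT},\ \sqrt{\chi wd\,\min_{f\in\mathcal F}\mathcal E_f\,\log T}+\mathcal R_0\Big\}\Big).$$

Under (1), it also satisfies $R_T=O(\mathcal R+\sqrt{Cm\mathcal R})$, where $\mathcal R=\chi wd\,(\sigma^2/\delta)\log T+\mathcal R_0$.

**Theorem 4 (Formal version of Theorem 2).** There are absolute constants $c,T_0>0$ with the following property. Let $\mathcal A$ select one base-arm from each of $m$ groups of size $K\ge2$, so that $d=mK$. For every $\Lambda$ and $T\ge\max\{T_0,2p,d\}$, there is a forecaster $f$ such that, for every $\bar{\mathcal E}\ge1$ and every algorithm, some environment has $\mathcal E_f\le\bar{\mathcal E}$ and

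$$R_T\ge c\min\Big\{\sqrt{\frac{mdT}{\log T}},\ \sqrt{\chi d\bar{\mathcal E}}+\frac{\chi^2d}{\log T}\Big\}.$$

On these action sets, the two theorems match up to logarithms for every $\Lambda$ once $\bar{\mathcal E}\ge\chi p^2m^2d$. For multi-armed bandits with consecutive lags, they match at every error level.

**Corollary 1.** For $d$-armed bandits with $\Lambda=[p]$, $\bar{\mathcal E}\ge1$ and $T\ge\max\{T_0,2p,d\}$, the minimax regret for the worst forecaster is

$$\tilde\Theta\Big(\min\Big\{\sqrt{dT},\ \sqrt{pd\bar{\mathcal E}}+p^2d\Big\}\Big).$$

Thus $(T/d)^{1/4}$ is, up to logarithms, the memory length at which a nearly exact forecaster may stop being useful.

The assumption that each forecast reads only its own base-arm cannot be dropped.

**Proposition 1.** Consider three-armed bandits with $T\ge8$, and let the forecast of arm 1 read $\ell_3(t-1)$. There is such a forecaster for which every algorithm has $R_T\ge\sqrt T/128-1/4$ in some environment with $\mathcal E\le1/T$.

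### 5.2 Comparison with Existing Regret Bounds

Take $\Lambda=\{1\}$, and let $\mathcal F$ contain the last-value forecaster and all constant vectors on a grid of mesh $1/T$. On matroids, Theorem 3 then gives $O(\sqrt{d\min\{Q_2,V\}\log T}+md\log T)$, where $V=\mathbb E\sum_t\|\ell(t+1)-\ell(t)\|_2^2\le V_1$.

The main gain is for other forecasters. Suppose each loss follows the map $x\mapsto4x(1-x)$ up to perturbations of size $\sigma$. The cumulative loss, $Q_2$, $V_1$ and $V$ can all grow linearly however small $\sigma$ is. Theorem 3 gives $\tilde O(\sigma\sqrt{mdT}+md)$ on matroids.

The bounds of Tsuchiya et al. (2023) remain stronger in other respects. They allow adaptive adversaries, depend better on the dimension outside matroids, and have per-arm terms with small constants for i.i.d. losses.

### 5.3 Key Technique and Analysis

The hints of base-arms outside the anchor may be poor, so the estimator can have large variance even when the forecasts are exact. In that case, however, the losses of the likely actions differ widely. The learner then profits by leaving the anchor when its forecast is bad. The next lemma shows that this profit pays for the variance. Put $N_r(e)=\sum_ir_i(1-r_i)e_i^2$.

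**Lemma 1.** *Fix $r\in\mathcal X^\circ$ and $\ell,M\in[0,1]^d$, and let $A\sim P_r$. The action of the estimation rule has mean $r$, and $\mathbb E[\langle g,v\rangle\mid A]=\langle\ell-h,v\rangle$ for all $v\in\mathcal V$. Both $\|h\|_r^*$ and $\|g\|_r^*$ are at most $\sqrt{\kappa m}$. If $a$ is the action of the exploitation rule, then*

$$\mathbb E(\|g\|_r^*)^2+\gamma\,\mathbb E\langle\ell,a-r\rangle\le\kappa N_r(\ell-M).\tag{4}$$

A second difficulty is that the anchor is stale for order $p$ rounds. Treating this as a delay would cost $\sqrt p$ for every $\Lambda$. Steering removes this cost by amplifying the missing update on the probes. Apart from the exploitation profit, the regret then equals $1/\rho$ times the regret of $x(t)$ on the probes (Lemma 4). The probes carry a fraction $\rho$ of the error, so on matroids the regret is of order $\rho^{-1}\sqrt{d\rho\mathcal E}\asymp\sqrt{\chi d\mathcal E}$.

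In the lower bound, arms can be compared accurately only when the learner knows the forecast of one arm and plays another. A constant fraction of these rounds forms a $\Lambda$-free set (Lemma 5). Hence no learner can probe substantially more often than Algorithm 1.

## 6 CONCLUSION AND FUTURE WORK

Every forecaster that reads a base-arm's own past at finitely many lags can be exploited under semi-bandit feedback, and the worst-case price of its memory is $\sqrt\chi$.

Several questions remain. We do not claim that $w=dm$ is optimal, and the additive terms $\chi pmd$ and $\chi^2d$ differ for sparse lags or large $m$. The forecaster in Theorem 4 is extremely sensitive to its inputs, so regular forecasters may have a lower price. We have not treated adaptive adversaries or computational efficiency.

## A COMMON ANALYSIS

### A.1 Proof of Lemma 1

Write $e=\ell-M$ and $N=N_r(e)$. Since $A$ and $A'$ are independent, $\mathbb E\sum_{i\in A\setminus A'}e_i^2=N$. In both constructions, the action of the estimation rule has law $P_r$.

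**Matroids** Unbiasedness follows from $\mathbb EA_j'=r_j$. Since $r_j^{-2}+(1-r_j)^{-2}\ge1/(2r_j^2(1-r_j)^2)$, every vector $y$ satisfies

$$(\|y\|_r^*)^2\le2\sum_jr_j^2(1-r_j)^2y_j^2.$$

As $h\in[0,1]^d$, this gives $(\|h\|_r^*)^2\le2m$ and

$$(\|g\|_r^*)^2\le2\sum_{j\in A'}(1-r_j)^2(\ell_j-h_j)^2\le2m.$$

Let $D=\mathbb E\sum_{j\in A'\setminus A}(\ell_j-\ell_{\pi(j)})^2$. In expectation, the indices $j\in A\cap A'$ contribute $2\sum_jr_j^2(1-r_j)^2e_j^2\le N/2$ to the middle expression. By Jensen's inequality given $A$ and $j\in A'$, the other indices contribute at most

$$2\,\mathbb E\sum_{j\in A'\setminus A}(\ell_j-M_{\pi(j)})^2\le4D+4N.$$

Hence $\mathbb E(\|g\|_r^*)^2\le5(D+N)$.

For $i=\pi(j)$, we have

$$M_i(\ell_j-\ell_i)=\tfrac12(\ell_j^2-\ell_i^2)-\tfrac12(\ell_j-\ell_i)^2-e_i(\ell_j-\ell_i)\le\tfrac12(\ell_j^2-\ell_i^2)-\tfrac14(\ell_j-\ell_i)^2+e_i^2.$$

Sum over $j\in A'\setminus A$. The first terms add up to $\frac12\sum_j(A_j'-A_j)\ell_j^2$, which has mean zero. Therefore $\mathbb E\langle\ell,a-r\rangle=\mathbb E\langle\ell,a-A\rangle\le(N-D/4)/m$. With $\gamma=20m$ and $\kappa=25$, this proves (4).

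**General action sets** Markov's inequality gives $\Pr[\|\xi\|^2>4c_4d]\le1/(4c_4)$. For a unit vector $v\in\mathcal V$, the variable $\langle v,\xi\rangle$ is log-concave. By Cauchy–Schwarz,

$$\mathbb E\big[\langle v,\xi\rangle^2\mathbf 1\{\|\xi\|^2>4c_4d\}\big]\le1/2.$$

Thus $\mathbb E[\xi'\xi^\top]\succeq I/2$, and $\varphi$ is well defined. By construction, $\mathbb E\varphi(Z)=0$ and $\mathbb E[\varphi(Z)(Z-r)^\top]$ is the identity on $\mathcal V$. Since $\nabla^2\Phi(r)\succeq\Sigma_r^{-1}$, we also have $\|\varphi(Z)\|_r^*\le8\sqrt{c_4d}$.

Averaging over the coin gives $\mathbb E[2Y\mid A,A',Z]=\langle A'-A,\ell\rangle$. So $\mathbb E[g\mid A]=\mathbb E[\varphi(Z)\langle Z-A,\ell\rangle\mid A]$ is the projection of $\ell$ onto $\mathcal V$. Moreover, $(\|g\|_r^*)^2\le JY^2\le Jm^2\le\kappa m$.

Let $D=\mathbb E\langle A'-A,\ell\rangle^2$ and $\eta=\sum_{i\in A\setminus A'}e_i$. Cauchy–Schwarz gives $\mathbb E\eta^2\le mN$ and $\mathbb E\langle A'-A,e\rangle^2\le4mN$. The two values of $Y$ are $\langle A'-A,\ell\rangle+\eta$ and $-\eta$, so $\mathbb EY^2\le D+\frac32mN$.

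Because $A$ and $A'$ are exchangeable,

$$\begin{aligned}\mathbb E\langle\ell,a-r\rangle&=\frac1m\mathbb E\big[\langle A,M\rangle\langle A'-A,\ell\rangle\big]=-\frac1{2m}\mathbb E\big[\langle A'-A,M\rangle\langle A'-A,\ell\rangle\big]\\&\le-\frac1{4m}\big(D-\mathbb E\langle A'-A,e\rangle^2\big)\le N-\frac D{4m}.\end{aligned}$$

The left side of (4) is therefore at most $J(D+\frac32mN)+4JmN-JD\le\kappa N$. □

### A.2 Stability of the Iterates

**Lemma 2.** *Let $r=X(g_0)$. If $\|g-g_0\|_r^*$ and $\|g'-g_0\|_r^*$ are less than $1/16$, then $\|X(g)-X(g')\|_r\le4\|g-g'\|_r^*$.*

*Proof.* By (F1), $\Phi$ is $\frac14$-strongly convex with respect to $\|\cdot\|_r$ on the ball $\|x-r\|_r\le\frac12$. On the boundary of this ball, $\langle g,x\rangle+\Phi(x)$ exceeds its value at $r$ by at least $\frac1{32}-\frac12\|g-g_0\|_r^*>0$. So $X(g)$ lies in the ball, and so does $X(g')$. The optimality conditions now give $\frac14\|X(g)-X(g')\|_r^2\le\langle g'-g,X(g)-X(g')\rangle$, which implies the claim. □

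For a probe $t\in\mathcal S_b$, let $y(t)=X\big((L(t^-)+\widehat\ell(t))/\beta_b\big)$.

**Lemma 3.** *We have $\|r_{b+1}-r_b\|_{r_b}\le\rho/8$. For each $t\in\mathcal S_b$, the steering point lies in $\mathcal X$, and*

$$\langle\widehat\ell(t)-h(t),x(t)-y(t)\rangle\le\frac4{\beta_b}\big(\|\widehat\ell(t)-h(t)\|_{r_b}^*\big)^2.$$

*Proof.* We use induction on $b$, noting that $r_b=X(0)$ for $b\le3$. By the induction hypothesis and (F1), the norms at $r_{b-2}$, $r_{b-1}$ and $r_b$ agree within a factor of $2$.

Each of $r_{b+1}$, $x(t)$ and $y(t)$ has the form $X((L_{b-3}+v)/\beta)$ with $\beta\in[\beta_{b-2},\beta_b]$. Here $v$ is a sum of at most $3k$ estimators or hints from segments $b-2$, $b-1$ and $b$. Lemma 1 gives $\|v\|_{r_b}^*\le30k\sqrt{\kappa m}$.

By (F2) and the optimality of $r_b$, we have $\|L_{b-3}/\beta_{b-2}\|_{r_b}^*\le\sqrt\nu$. By (2) and (3),

$$1-\frac{\beta_{b-2}}\beta\le\frac{\beta^2-\beta_{b-2}^2}{2\beta_0^2}\le\frac{\kappa km}{\nu\beta_0^2}.$$

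Combining these bounds,

$$\Big\|\frac{L_{b-3}+v}\beta-\frac{L_{b-3}}{\beta_{b-2}}\Big\|_{r_b}^*\le\frac{31\kappa km}{\beta_0}\le\frac\rho{32}.$$

By Lemma 2, all three points are within $\rho/8$ of $r_b$. Hence $(4/\rho)\|x(t)-z_b\|_{r_b}\le3/4$, and (F1) shows that steering is feasible. Applying Lemma 2 to $x(t)$ and $y(t)$ proves the last claim. □

## B PROOF OF THEOREM 3

### B.1 Preliminaries

Condition on the loss sequence and fix a comparator $a^\circ\in\mathcal A$. Let $\mathcal G_b$ be generated by $\omega_0,\dots,\omega_b$, the anchors $A_1,\dots,A_b$, and the shifts and probe randomness of segments $1,\dots,b$.

The updates in segment $b$ involve no anchor other than $A_b$. Consequently:

- $\beta_b$ and $\mu_b$ are $\mathcal G_{b-1}$-measurable.
- $r_b$, $r_{b+1}$ and $z_b$ are $\mathcal G_{b-2}$-measurable, whereas $(\omega_b,\mathcal S_b)$ is independent of $\mathcal G_{b-2}$.
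- Given $\mathcal G_{b-1}$, $\omega_b$ and $U_b$, the anchor $A_b$ has law $P_{r_b}$. So Lemma 1 applies conditionally at each probe.

Let $\tau$ be the first $b\ge1$ with $\beta_{b-1}>\bar\beta$ or $I_b=\emptyset$. Then $\{b<\tau\}\in\mathcal G_{b-2}$. Let $R'$ be the expected regret against $a^\circ$ in the segments $b<\tau$, and let $\mathcal S=\bigcup_{b<\tau}\mathcal S_b$.

In sums over $t$, the index $b$ denotes the segment containing $t$. Let $G_t$ and $\Gamma_t$ be the values of $\mathbb E(\|g\|_r^*)^2$ and $\mathbb E\langle\ell,a-r\rangle$ in Lemma 1 at $(r_b,\ell(t),M(t))$.

**Lemma 4.** *We have*

$$R'=\mathbb E\sum_{t\in\mathcal S}\Big(\frac1\rho\langle\ell(t),x(t)-a^\circ\rangle+\frac{\theta_b}4\Gamma_t\Big).$$

*Proof.* Given $\mathcal G_{b-2}$, the default action of segment $b$ has mean $z_b$, and each $t\in I_b$ is a probe with probability $\rho$. Thus the default actions have expected regret

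$$\mathbb E\sum_{b<\tau}\sum_{t\in I_b}\langle\ell(t),z_b-a^\circ\rangle=\frac1\rho\,\mathbb E\sum_{t\in\mathcal S}\langle\ell(t),z_b-a^\circ\rangle.$$

The departures from the default add

$$\mathbb E\sum_{t\in\mathcal S}\langle\ell(t),a(t)-A_b\rangle=\mathbb E\sum_{t\in\mathcal S}\langle\ell(t),a(t)-r_b\rangle.$$

In the last sum, the modes stay and estimate contribute zero in expectation. The mode exploit contributes $\theta_b\Gamma_t/4$, and the mode steer contributes $\rho^{-1}\langle\ell(t),x(t)-z_b\rangle$. Adding the two displays proves the identity. □

### B.2 Proof for the Adversarial Regime

**Regret on the probes** For $t\in\mathcal S$, let

$$W_t=\min_x\{\langle L(t^-)+\widehat\ell(t),x\rangle+\beta_b\Phi(x)\},$$

which is attained at $y(t)$. Let $W_{t^-}$ be its value at the previous probe, or $0$ if there is none. The optimality of $x(t)$, the bound $\Phi\ge0$ and the monotonicity of $\beta_b$ give

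$$\begin{aligned}W_t&\ge\langle L(t^-)+h(t),x(t)\rangle+\beta_b\Phi(x(t))+\langle\widehat\ell(t)-h(t),y(t)\rangle\\&\ge W_{t^-}+\langle\widehat\ell(t),x(t)\rangle-\langle\widehat\ell(t)-h(t),x(t)-y(t)\rangle.\end{aligned}$$

Sum over $\mathcal S$, and bound the final $W_t$ by the value of its objective at $u=(1-1/T)a^\circ+X(0)/T$. By (F3) and Lemma 3,

$$\sum_{t\in\mathcal S}\langle\widehat\ell(t),x(t)-u\rangle\le\beta_\tau\nu\log T+\sum_{t\in\mathcal S}\frac4{\beta_b}\big(\|\widehat\ell(t)-h(t)\|_{r_b}^*\big)^2.$$

Given everything drawn before the mode of round $t$, including the anchor, $\widehat\ell(t)$ is unbiased for $\ell(t)$ on $\mathcal V$. Also, $\widehat\ell(t)-h(t)$ equals $4g(t)$ with probability $1/4$ and is zero otherwise. Hence

$$\mathbb E\sum_{t\in\mathcal S}\langle\ell(t),x(t)-u\rangle\le\mathbb E\Big[\beta_\tau\nu\log T+\sum_{t\in\mathcal S}\frac{16G_t}{\beta_b}\Big].$$

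**Cancelling the variance** Replacing $a^\circ$ by $u$ in Lemma 4 costs at most $m$, because $\mathbb E|\mathcal S|\le\rho T$. Since $\theta_b/4=16\gamma/(\rho\beta_b)$, we obtain

$$\begin{aligned}R'&\le m+\frac1\rho\mathbb E\Big[\beta_\tau\nu\log T+\sum_{t\in\mathcal S}\frac{16(G_t+\gamma\Gamma_t)}{\beta_b}\Big]\\&\le m+\frac1\rho\mathbb E\Big[\beta_\tau\nu\log T+64\sum_{b<\tau}\frac{\kappa n_b}{\beta_b}\Big].\end{aligned}$$

The second line uses (4) and

$$\mathbb E[n_b\mid\mathcal G_{b-1},\omega_b,U_b]=\frac14\sum_{t\in\mathcal S_b}N_{r_b}(\ell(t)-M(t)).$$

By (2) and (3), $\beta_{b+1}^2-\beta_b^2\le\beta_0^2$. Therefore

$$\frac{\kappa n_b}{\beta_b}=\nu\log T\,\frac{\beta_{b+1}^2-\beta_b^2}{\beta_b}\le3\nu\log T\,(\beta_{b+1}-\beta_b).$$

Telescoping gives $R'=O(\chi\nu\log T\;\mathbb E\beta_\tau)$.

If the fallback algorithm is started, then $\beta_\tau>\bar\beta$, and its conditional regret is $O(\sqrt{mdT})=O(\chi\nu\bar\beta\log T)$. Averaging over the losses as well, we conclude that

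$$R_T=O(\chi\nu\log T\;\mathbb E\beta_\tau).\tag{5}$$

If $\beta_0>\bar\beta$, the fallback runs from the first round. Otherwise $\beta_{\tau-2}\le\bar\beta$, and so $\beta_\tau\le2\bar\beta$. In both cases, $R_T=O(\sqrt{mdT})$.

**Bounding the observed errors** By (3), $n_b^f=\|v_f\|^2\le km$ and $n_b=\|\sum_f\mu_b(f)v_f\|^2$, where $v_f$ is the vector of weighted errors of $f$. The map $v\mapsto\exp(-\|v\|^2/(2km))$ is concave on $\|v\|^2\le km$, so

$$e^{-n_b/(2km)}\ge\sum_f\mu_b(f)e^{-n_b^f/(2km)}.$$

Multiplying over $b<\tau$ gives $\sum_{b<\tau}n_b\le\sum_{b<\tau}n_b^f+2km\log|\mathcal F|$ for every $f$. Further,

$$\mathbb E\sum_{b<\tau}n_b^f=\frac\rho4\mathcal N_f,\qquad\text{where}\quad\mathcal N_f=\mathbb E\sum_{b<\tau}\sum_{t\in I_b}N_{r_b}(e^f(t)).$$

Substitute these bounds into (2) and (5), and apply Jensen's inequality. Using $\chi k=p$, we get

$$R_T=O\big(\sqrt{\chi wd\,\mathcal N_f\log T}+\mathcal R_0\big).\tag{6}$$

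Finally, $N_r(e)\le\sum_ir_ie_i^2\le\max_a\sum_ia_ie_i^2$, so $\mathcal N_f\le\mathcal E_f$. □

### B.3 Proof for the Stochastic Regime with Corruptions

Let $P=\mathbb E\sum_{b<\tau}\sum_{t\in I_b}\|r_b-a^*\|_1$. The quantities $r_b$, $a(t)$ and $\mathbf 1\{b<\tau\}$ depend only on the losses before round $t$ and on the learner's randomness. We have $r_i(1-r_i)\le|r_i-a_i^*|$ and $\sum_ir_i\le m$. Hence (1) gives $\mathcal N_f\le\sigma^2P+mC$.

Suppose a mode is drawn in every round and is ignored outside the probes. With probability $1/8$, independently of $\mathcal G_{b-2}$ and $A_b$, we have $\omega_b=1$ and the mode of round $t$ is stay. In that case $a(t)=A_b$. Since $\|\cdot-a^*\|_1$ is affine on $[0,1]^d$, (1) gives $R_T\ge\delta P/8-mC$.

We may assume $R_T\ge0$. Substituting both inequalities into (6) yields

$$R_T=O\big(\sqrt{\mathcal R(R_T+mC)}+\mathcal R\big).$$

Solving for $R_T$ gives $R_T=O(\mathcal R+\sqrt{Cm\mathcal R})$. □

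## C PROOF OF THEOREM 4

We first treat one group of $K$ arms in an auxiliary Gaussian game, writing $a(t)\in[K]$. We then realize this game with bounded losses and a forecaster.

### C.1 An Auxiliary Game

Set $s^2=1/(300\log T)$ and

$$\sigma_1=\min\Big\{\frac s{\sqrt\chi},\frac{s^2\chi^{3/2}}{288}\sqrt{\frac KT}\Big\},\qquad\sigma_2=\min\Big\{\frac s{\sqrt\chi},\sqrt{\frac{\bar{\mathcal E}}{4mT}}\Big\}.$$

Put $\sigma^2=\sigma_1^2+\sigma_2^2$ and $\epsilon=(\sigma/9)\sqrt{\chi K/T}\le1/4$. Let $\zeta(t),\xi_0(t),\dots,\xi_K(t)$ be standard normal variables, all independent. Under instance $i\in[K]$, define for $p<t\le T$

$$\tilde M_j(t)=\tfrac12-\epsilon\mathbf 1\{j=i\}+s\zeta(t)+\sigma_1\xi_j(t),\qquad\tilde\ell_j(t)=\tilde M_j(t)+\sigma_2\xi_0(t).$$

Both are zero for $t\le p$. Instance $0$ omits the $\epsilon$ term.

The learner observes $\tilde\ell_{a(t)}(t)$ after round $t$. It is also shown $\tilde M_j(t)$ as soon as it has played $j$ in all the rounds $t-\lambda$, $\lambda\in\Lambda$. For each $t$, this happens for at most one $j$. Call $t>p$ an *informed switch* if it happens for some $j\ne a(t)$.

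**Lemma 5.** *Every action sequence has at most $8T/\chi$ informed switches.*

*Proof.* Color the arms red or blue independently and uniformly. Keep an informed switch if $a(t)$ is red and $j$ is blue, which has probability $1/4$. If both $t$ and $t-\lambda$ were kept for some $\lambda\in\Lambda$, then $a(t-\lambda)$ would have both colors. So the kept set is $\Lambda$-free and has at most $k\lceil T/p\rceil\le2T/\chi$ elements. Taking expectations proves the claim. □

**Information** Let $\mathbb P_i$ be the law of the learner's observations and actions under instance $i$. We apply the chain rule for relative entropy in the order in which the observations arrive.

The first observation about round $t$ concerns a single arm $j$. Given the past, it is normal with variance at least $s^2$. Its means under $\mathbb P_0$ and $\mathbb P_i$ differ by $\epsilon\mathbf 1\{i=j\}$.

A second observation about round $t$ is a loss $\tilde\ell_{j'}(t)$ that follows a forecast $\tilde M_j(t)$. If $j'=j$, its conditional law is the same in all instances. Otherwise $t$ is an informed switch. The conditional law is then normal, with a variance that is at least $\sigma^2$ and common to all instances, and with mean

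$$\tfrac12-\epsilon\mathbf 1\{j'=i\}+\frac{s^2}{s^2+\sigma_1^2}\Big(\tilde M_j(t)-\tfrac12+\epsilon\mathbf 1\{j=i\}\Big).$$

This differs from the mean under $\mathbb P_0$ by at most $\epsilon\mathbf 1\{i\in\{j,j'\}\}$. Lemma 5 and $\chi\sigma^2\le2s^2$ now give

$$\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\Vert\mathbb P_i)\le\frac{\epsilon^2}2\Big(\frac T{s^2}+\frac{16T}{\chi\sigma^2}\Big)\le\frac{9\epsilon^2T}{\chi\sigma^2}=\frac K9.$$

Consider the expected fraction of rounds $t>p$ with $a(t)=i$ under instance $i$. By Pinsker's and Jensen's inequalities, its average over $i$ is at most $1/K+\sqrt{1/18}\le3/4$. Since $T-p\ge T/2$,

$$\frac1K\sum_{i=1}^K\epsilon\,\mathbb E_i\big|\{t>p:a(t)\ne i\}\big|\ge\frac{\epsilon T}8=\frac{\sigma\sqrt{\chi KT}}{72}.\tag{7}$$

**Profit from the forecasts** Under instance $i$, the regret against arm $i$ is the $i$-th summand in (7) plus $\sigma_1\mathbb E_i\sum_{t>p}\xi_{a(t)}(t)$.

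Let $F_{t,j}$ be the event that $\tilde M_j(t)$ is shown. Given what the learner knows when it chooses $a(t)$, the variable $\xi_j(t)$ has conditional mean $\mathbf 1_{F_{t,j}}\eta_{t,j}$, where

$$\eta_{t,j}=\frac{\sigma_1}{s^2+\sigma_1^2}\big(s\zeta(t)+\sigma_1\xi_j(t)\big).$$

The event $F_{t,j}$ is decided before anything about round $t$ is observed, so $\mathbb E_i[\mathbf 1_{F_{t,j}}\eta_{t,j}]=0$. It follows that

$$\mathbb E_i\,\xi_{a(t)}(t)=-\sum_j\mathbb E_i\big[\mathbf 1_{F_{t,j}}\mathbf 1\{a(t)\ne j\}\,\eta_{t,j}\big].$$

Only informed switches contribute to the right side. The Gaussian maximal inequality gives

$$\mathbb E\max_{t,j}|s\zeta(t)+\sigma_1\xi_j(t)|\le2s\sqrt{\log(2KT)}\le1/5.$$

By Lemma 5 and the choice of $\sigma_1$,

$$\sigma_1\Big|\mathbb E_i\sum_{t>p}\xi_{a(t)}(t)\Big|\le\frac{2\sigma_1^2T}{\chi s^2}\le\frac{\sigma_1\sqrt{\chi KT}}{144}.$$

Together with (7), this shows that the regret averaged over $i$ is at least

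$$\frac{\sigma\sqrt{\chi KT}}{144}\ge\frac1{144}\min\Big\{s\sqrt{KT},\ \max\Big\{\frac{s^2\chi^2K}{288},\frac12\sqrt{\frac{\chi K\bar{\mathcal E}}m}\Big\}\Big\}.\tag{8}$$

### C.2 Realizing the Game with a Forecaster

Let $q=T^3$, and let $\lfloor y\rceil$ be the point of $\{0,1/q,\dots,(q-1)/q\}$ nearest to $y$. We store each forecast in earlier losses by additive secret sharing.

For each arm $j$ and $p<t\le T$, draw digits $u_{j,t,\lambda}\in\{0,\dots,q-1\}$, $\lambda\in\Lambda$, uniformly subject to

$$\sum_{\lambda\in\Lambda}u_{j,t,\lambda}\equiv q\lfloor\tilde M_j(t)\rceil\pmod q.$$

Use independent randomness for different pairs $(j,t)$, and let the digits be zero for all other $t$. Define

$$\ell_j(t)=\lfloor\tilde\ell_j(t)\rceil+\sum_{\lambda\in\Lambda}u_{j,t+\lambda,\lambda}\,q^{-1-\lambda}\in[0,1).$$

For each $\lambda\in\Lambda$, the forecaster reads the $(1+\lambda)$-th base-$q$ digit of $\ell_j(t-\lambda)$. It adds these digits modulo $q$ and divides by $q$. This rule depends only on $\Lambda$ and $T$, and it outputs $M_j(t)=\lfloor\tilde M_j(t)\rceil$.

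Any proper subset of the digits belonging to $(j,t)$ is uniform and independent of the Gaussian variables and of the digits of other pairs. A learner sees all of them exactly when the auxiliary game shows $\tilde M_j(t)$. Hence a learner in the auxiliary game can simulate any learner that faces $\ell$. It draws every observed digit uniformly, except that it computes the digit completing a set from the forecast it is shown.

For $t>p$, each $\tilde\ell_j(t)$ has mean in $[1/4,1/2]$ and variance at most $3s^2$. Thus

$$\mathbb E|\ell_j(t)-\tilde\ell_j(t)|\le2/q+e^{-1/(96s^2)}\le3T^{-3},$$

and the same bound holds for $t\le p$. The regrets in the two games therefore differ by at most $3KT\cdot T^{-3}\le3/T$. The bound (8) is $\Omega(1/\log T)$, so at least half of it remains when $T\ge T_0$.

Now use independent copies of this construction in the $m$ groups, each with an independent uniform instance. From the viewpoint of one group, the other groups are internal randomness of the learner. The average regrets therefore add, and some choice of instances has regret at least $m/2$ times the bound (8). Since $d=mK$, this is the claimed lower bound.

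Finally, $|\ell_j(t)-M_j(t)|\le\sigma_2|\xi_0(t)|+2/q$ for all arms $j$ of a group. Hence

$$\mathcal E_f\le mT\big(2\sigma_2^2+8/q^2\big)\le\bar{\mathcal E}/2+1/2\le\bar{\mathcal E}.\qquad\square$$

## D PROOF OF PROPOSITION 1

Let $\epsilon=1/(8\sqrt T)$. Let $y(2),\dots,y(T)$ be i.i.d. Bernoulli with mean $1/2+\epsilon$ or $1/2-\epsilon$, and let $y(1)=y(T+1)=0$. Set

$$\ell_1(t)=y(t)/4,\qquad\ell_2(t)=1/8,\qquad\ell_3(t)=1-y(t+1)/T.$$

Arm 1 is forecast exactly from $\ell_3(t-1)$, with $M_1(1)=0$. Taking $M_2=1/8$ and $M_3=1$ gives $\mathcal E\le1/T$. Let the comparator $a^\circ$ be arm 2 under the first law and arm 1 under the second.

If $t\ge2$ and $a(t-1)\ne3$, the learner has no information about $y(t)$. Its conditional expected regret in round $t$ is then at least

$$\tfrac\epsilon4\mathbf 1\{a(t)\ne a^\circ\}+\tfrac12\mathbf 1\{a(t)=3\}.$$

In every other round, the same bound holds after subtracting $1/4$. Each such round except the first follows a play of arm 3, whose cost of $1/2$ covers the subtraction. Therefore

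$$R_T\ge\tfrac\epsilon4\,\mathbb E\big|\{t:a(t)\ne a^\circ\}\big|-\tfrac14.$$

The two laws of $y$ have relative entropy at most $16\epsilon^2T=1/4$, so their total variation distance is below $1/2$. Under one of them, the expected count is at least $T/4$. This gives $R_T\ge\sqrt T/128-1/4$. □
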